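\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\begin{trivlist}\item[]\textit{Proof.}}{\hfill$\Box$\end{trivlist}}
\begin{document}
\title{Convexity and multimodality of the likelihood in discrete graphical models of marginal independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
This paper studies when the likelihood of a discrete bidirected graph model has a single maximum. In terms of log-mean linear interactions, the estimation problem has a natural convex relaxation. We show that the relaxation is exact for every table of positive counts if the complement of the graph has no induced house, hole, domino or sun. The likelihood then has exactly one stationary point. The condition is also necessary, both for exactness and for uniqueness of the estimate, when the numbers of levels are arbitrary and the data may include observations on single variables. With complete binary data, a house, hole or domino already allows two global maxima; this settles the complete data problem for all graphs with sun-free complement. Finally, maximizing the likelihood is NP-hard for binary tables when the graph is part of the input, and for every fixed graph with an induced chain on five nodes when the numbers of levels are unrestricted.
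\end{abstract}

\section{Introduction}
The log-likelihood of an undirected graphical model for a contingency table is concave in the log-linear parameter, so that a solution of the likelihood equations is the maximum likelihood estimate; see \citet{lau}. No comparable guarantee has been available for graphical models of marginal independence, known as covariance graph or bidirected graph models \citep{cw,ric}. They are fitted by local methods, such as iterative conditional fitting \citep{dr08} and Lagrangian iterations \citep{lmb}. \citet{rlr} showed that in the binary case these models are linear in the log-mean linear parameter. They pointed out, however, that the parameter space has a complicated shape, and their algorithm also seeks a local maximum. Deviances and information criteria require the global one.

In this paper we show that the log-mean linear parameter reveals a hidden convexity. If interactions are defined at all levels of the variables, then the model and the log-likelihood are both linear. The only non-linear constraints say that conditional probabilities sum to one, and allowing them to sum to at most one gives a convex program. Assuming positive counts, we prove that nothing is lost in this way if the complement of the graph contains no induced house, hole, domino or sun. We also prove that these are exactly the graphs for which the estimate is always unique, where ``always'' covers all numbers of levels and samples in which some units are classified by one variable only. For complete data we show that houses, holes and dominoes must still be excluded, even for binary variables, whereas a sun may or may not destroy uniqueness. Lastly, an induced chain on five nodes makes estimation NP-hard as the numbers of levels grow.

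The closest earlier results are those of \citet{dr04}, who found multimodal likelihoods in the Gaussian model for the chain on four nodes, and of \citet{bps}, who counted the complex solutions of the likelihood equations in some small discrete models of marginal independence. We know of no previous graphical characterization of uniqueness, or hardness result, for discrete bidirected graph models. Our convex program is a geometric program, a tool applied to other multinomial problems by \citet{mj}. The proof of exactness joins tables along decomposable families of margins, as in \citet{vor} and in the work of \citet{br} on variation independence, and it uses a graph-theoretic result of \citet{bdn}. The counterexamples are built from the cycle inequalities of \citet{bm}.

\section{Preliminaries}
\subsection{Bidirected graph models and their likelihood}
Let $V=\{1,\ldots,p\}$, and let each variable $X_v$ take values in a finite set $\I_v$ with at least two levels. For $D\subseteq V$ we write $\I_D=\prod_{v\in D}\I_v$ and $\I=\I_V$, and we denote by $\pi_D$ the margin on $\I_D$ of a probability table $\pi$.

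Let $\G$ be a bidirected graph on $V$ and $\G_D$ the subgraph induced by $D$. A non-empty set $D$ is called connected or disconnected according to whether $\G_D$ is. The model $B(\G)$ consists of the probability tables, possibly with zeros, such that $\pi_D=\pi_{C_1}\cdots\pi_{C_r}$ whenever $D$ has connected components $C_1,\ldots,C_r$. Its strictly positive members form a smooth manifold \citep{dr08,lmb}.

The data consist of \emph{positive} integer counts $n(x)$, $x\in\I$, and non-negative integer \emph{supplementary counts} $n_v(x_v)$ of units on which only $X_v$ was recorded. The log-likelihood is
\begin{equation}\label{lik}
\ell(\pi)=\sum_{x\in\I}n(x)\log\pi(x)+\sum_{v\in V}\sum_{x_v\in\I_v}n_v(x_v)\log\pi_v(x_v).
\end{equation}
The data are \emph{complete} if all supplementary counts vanish. The maximum of $\ell$ over $B(\G)$ is attained, and only at positive tables. A \emph{stationary point} is a positive table in $B(\G)$ at which the derivative of $\ell$ along the model is zero.

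\subsection{Forbidden subgraphs}
The complement $\bar\G$ joins two nodes exactly when $\G$ does not. The \emph{house} is the complement of the 5-chain, that is, of the path on five nodes. A \emph{hole} is a chordless cycle with at least five nodes. The \emph{domino} is the $2\times3$ grid. A \emph{sun} consists of a complete set $s_1,\ldots,s_k$, with $k\ge3$, and pairwise non-adjacent nodes $y_1,\ldots,y_k$, of which exactly $y_j$ and $y_{j+1}$ are adjacent to $s_j$; here $y_{k+1}=y_1$. A graph containing none of these as an induced subgraph is called \emph{HHDS-free}.

The square of a graph joins all pairs of nodes at distance at most two. We use the following result of \citet{bdn}. It combines their characterization of homogeneously orderable graphs with their theorem that HHDS-free graphs are the hereditarily homogeneously orderable ones.

\begin{lemma}\label{L:bdn}
The square of an HHDS-free graph $\mathcal H$ is decomposable, and each of its maximal complete sets with more than one node can be partitioned into two non-empty parts that are completely joined in $\mathcal H$.
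\end{lemma}

A set has such a partition in $\bar\G$ exactly when it is disconnected in $\G$, and it is then complete in the square of $\bar\G$. Hence, if $\bar\G$ is HHDS-free, a set with at least two nodes is complete in the square of $\bar\G$ if and only if it is contained in a disconnected set of $\G$.

\section{A convex program for the log-mean linear parameter}
For a positive table $\pi$ and a non-empty set $D$, put
\[
\gamma_D(x_D)=\sum_{E\subseteq D}(-1)^{|D\setminus E|}\log\pi_E(x_E),\qquad x_D\in\I_D .
\]
For binary variables, the values at $x_D=1_D$ are the log-mean linear interactions of \citet{rlr}. We retain the values at all cells, although they are redundant. By Lemma~1 of that paper, $\gamma_D=0$ for every disconnected $D$ if $\pi\in B(\G)$.

Conversely, let $\gamma$ be any collection of real tables $\gamma_C$ indexed by the connected sets of $\G$, and define
\[
q_D(x_D)=\exp\sum_{C\subseteq D}\gamma_C(x_C),\qquad q_\emptyset=1 .
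\]
Each $q_D$ factorizes over the components of $D$. We call $\gamma$ \emph{feasible} if
\begin{equation}\label{feas}
\sum_{x_v\in\I_v}\exp\sum_{C:\,v\in C\subseteq D}\gamma_C(x_C)\le1
\qquad(v\in D\subseteq V,\ x_{D\setminus\{v\}}\in\I_{D\setminus\{v\}}),
\end{equation}
that is, if $\sum_{x_v}q_D\le q_{D\setminus\{v\}}$. The feasible set is convex. Equality holds throughout (\ref{feas}) exactly when the $q_D$ are the margins of a positive member of $B(\G)$.

\begin{definition}
The \emph{log-mean linear program} is the maximization, over all feasible $\gamma$, of the linear function
\[
L(\gamma)=\sum_x n(x)\log q_V(x)+\sum_v\sum_{x_v}n_v(x_v)\log q_v(x_v).
\]
The program is \emph{exact} if every solution satisfies (\ref{feas}) with equality throughout.
\end{definition}

Solutions exist, because $q_V(x)\le q_D(x_D)\le1$ and the counts are positive. If the program is exact, then $q_V$ at a solution is a maximum likelihood estimate. Exactness depends on whether the probability lost in (\ref{feas}) can be restored without disturbing any independence. The next theorem shows that this can be done; its proof is in Appendix~\ref{A}.

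\begin{theorem}\label{T:dom}
If $\bar\G$ is HHDS-free, then for every feasible $\gamma$ there is $\rho\in B(\G)$ such that, cell by cell, $\rho\ge q_V$ and $\rho_v\ge q_v$ for all $v\in V$.
\end{theorem}

\section{Uniqueness and multiplicity of maxima}
To \emph{duplicate} a node of $\G$ is to replace it with two non-adjacent nodes, each having the neighbours of the original. This adds to the model the hypothesis that one variable consists of two independent components. Our main result is the following; it is proved in Appendices~\ref{A} and~\ref{B}.

\begin{theorem}\label{T:main}
For a bidirected graph $\G$ the following conditions are equivalent, where {\rm(ii)--(v)} are required for all numbers of levels and all positive counts, and {\rm(ii)--(iv)} also for all supplementary counts:
\begin{itemize}
\item[(i)] $\bar\G$ is HHDS-free;
\item[(ii)] the log-mean linear program is exact;
\item[(iii)] the likelihood has exactly one stationary point in $B(\G)$;
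\item[(iv)] the maximum likelihood estimate in $B(\G)$ is unique;
\item[(v)] with complete data, the maximum likelihood estimate is unique for every graph obtained from $\G$ by duplicating one node.
\end{itemize}
\end{theorem}

Three of the four obstructions already act on complete binary data, as we show in Appendix~\ref{B}.

\begin{theorem}\label{T:bin}
If $\bar\G$ contains an induced house, hole or domino, then there is a complete binary table of positive counts for which the likelihood has at least two global maxima in $B(\G)$.
\end{theorem}

Suns behave differently. The complement of a sun satisfies the hypothesis of the next proposition, yet by Theorem~\ref{T:main} uniqueness is lost when a suitable node is duplicated.

\begin{proposition}\label{P:split}
If $V$ is the disjoint union of a complete set $K$ and a set $S$ of pairwise non-adjacent nodes, then the likelihood of complete data with positive counts has exactly one stationary point.
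\end{proposition}
\begin{proof}
Of two disjoint sets with no edge between them, one lies in $S$. The model therefore says that each $X_s$, $s\in S$, is independent of the vector of its non-neighbours. Equivalently, $\pi(x)=\pi(x_K\mid x_S)\prod_{s\in S}\pi_s(x_s)$, where for each $s$ the margin of $\pi(x_K\mid x_S)$ on the non-neighbours of $s$ in $K$ does not depend on $x_s$. The factors range independently over convex sets, and $\ell$ is strictly concave in them.
\end{proof}

\begin{corollary}\label{C}
Suppose that $\bar\G$ has no induced sun, or that $p\le6$. Then the maximum likelihood estimate is unique for every complete binary table of positive counts if and only if $\bar\G$ has no induced house, hole or domino. In that case the likelihood of complete data with positive counts has one stationary point, for any numbers of levels.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{T:main} and~\ref{T:bin}. If $p\le6$ and $\bar\G$ contains a sun, then $\bar\G$ is a sun and Proposition~\ref{P:split} applies.
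\end{proof}

For instance, every graph with at most four nodes has a unimodal likelihood for all positive counts. With five nodes the only exceptions are the 5-chain and the 5-cycle. The complements of holes, dominoes and suns contain cycles, so a forest has this property if and only if it contains no 5-chain.

The next theorem shows that multimodality is a real computational obstacle; it is proved in Appendix~\ref{D}. The input is the full table, so the hardness is not due to the number of cells being exponential in $p$.

\begin{theorem}\label{T:hard}
Consider tables of positive counts.
\begin{itemize}
\item[(i)] If $\bar\G$ is HHDS-free, the maximum of $\ell$ can be computed to within $\eps$ in time polynomial in $|\I|$, $\log N$ and $\log(1/\eps)$, where $N$ is the total count.
\item[(ii)] Let $\G$ be a fixed graph with an induced 5-chain, and let the numbers of levels be unrestricted. Computing the maximum of $\ell$ to within $1$ is NP-hard, even for complete data with $N$ polynomial in $|\I|$.
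\item[(iii)] The same hardness holds for binary variables when the graph is part of the input. Moreover, for every $r\ge1$ some graph on $2r+5$ nodes has a complete binary table with at least $2^{2^r-1}$ local maxima.
\end{itemize}
\end{theorem}

\section{Application}\label{S:app}
\citet{rlr} compared all bidirected graph models for four binary symptoms of 362 psychiatric patients, and selected a 4-chain. All sixteen counts in that table are positive. By Corollary~\ref{C}, in each of the 64 models a stationary point is necessarily the global maximum, so there is no need to try several starting values. The Gaussian 4-chain offers no such guarantee \citep{dr04}.

One further variable changes the situation. Consider the 5-chain $1\leftrightarrow2\leftrightarrow3\leftrightarrow4\leftrightarrow5$, code the levels as $\pm1$, and put
\begin{equation}\label{abz}
\alpha=x_1x_2,\qquad\beta=x_4x_5,\qquad\zeta=x_1x_3x_5 .
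\end{equation}
Give count 20 to the eight cells with $\alpha=\beta=\zeta$ and count 1 to the other 24. The argument of Lemma~\ref{L:circ} below shows that the uniform table is the best fit among members of the model having the symmetries of the data. However, the table
\[
\{(1+a\alpha)(1+a\beta)-2a\alpha\beta\zeta\}/32,\qquad a=1/10,
\]
is in the model, and its log-likelihood is larger by
\[
160\log1.01+4\log0.8601+8\log0.9401>0.49 .
\]
Thus no maximum likelihood estimate has the symmetries of the data, and this sample of size 184 has at least two.

\section{Discussion}
The log-mean linear parameter was designed to make marginal independence a linear hypothesis. Theorem~\ref{T:main} shows that, taken at all levels, it also makes estimation a convex problem for every graph in which uniqueness can be guaranteed for the likelihood (\ref{lik}).

Two questions are not settled here. For complete data we have not classified the graphs whose complement contains a sun but no house, hole or domino; Proposition~\ref{P:split} and Theorem~\ref{T:main} show that both behaviours occur among them. Also, we prove hardness only in the presence of a 5-chain. This gives a dichotomy between polynomial time and NP-hardness for forests, but we do not know whether every obstruction in Theorem~\ref{T:main} leads to hardness.

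\appendix
\section*{Appendices}
\section{Proofs of the convexity results}\label{A}
\subsection*{Proof of Theorem~\ref{T:dom}}
For $B\subseteq V$, let $B^\perp$ be the set of nodes outside $B$ with no neighbour in $B$, and call sets of this form \emph{closed}. The set $V=\emptyset^\perp$ is closed, and so are intersections of closed sets. A component $C$ of $B^\perp$ is closed, because $C=\{B\cup(B^\perp\setminus C)\}^\perp$. Let $\cL$ be the family of sets each of whose components is closed or a singleton. It contains the closed sets and the singletons, and it is stable under intersection.

\emph{Step 1.} Let $D$ be closed and connected, with $|D|\ge2$, and let $\cM$ consist of the maximal proper subsets of $D$ that belong to $\cL$. We claim that
\begin{itemize}
\item[(a)] every disconnected subset of $D$ is contained in a member of $\cM$;
\item[(b)] $\cM$ is the family of maximal complete sets of a decomposable graph on $D$.
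\end{itemize}
For (a), let $A$ and $B$ be disjoint non-empty subsets of $D$ with no edge between them. The closed sets $A'=D\cap B^\perp$ and $B'=D\cap(A')^\perp$ contain $A$ and $B$, are disjoint, and have no edge between them. Their union belongs to $\cL$, and it differs from $D$ because it is disconnected.

For (b), let $U=V\setminus D^\perp$, so that $w\in U$ if and only if $D\not\subseteq\{w\}^\perp$. Let $\Gamma$ be the square of the complement of $\G_U$. By Lemma~\ref{L:bdn}, $\Gamma$ is decomposable, and hence so is $\Gamma_D$. As singletons belong to $\cL$, it suffices to show that a set $E\subseteq D$ with $|E|\ge2$ lies in a member of $\cM$ if and only if it lies in a disconnected subset of $U$.

Suppose that $E\subseteq M\in\cM$. If $M$ is disconnected there is nothing to prove. Otherwise $M=B^\perp$ for some $B$. Since $D\not\subseteq B^\perp$, some $w\in B$ belongs to $U$, and $M\cup\{w\}$ is disconnected. Conversely, suppose that $E\subseteq K$ with $K\subseteq U$ disconnected. If $E$ meets two components of $K$, then (a) applies. Otherwise take $w$ in a component of $K$ that misses $E$. Then $E\subseteq D\cap\{w\}^\perp$, which is a closed proper subset of $D$. This proves (b).

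\emph{Step 2.} By induction on $|D|$ we construct tables $\rho_D\in B(\G_D)$, for $D\in\cL$, such that $\rho_D\ge q_D$ and $\rho_E$ is a margin of $\rho_D$ whenever $E\subseteq D$ and $E\in\cL$. The theorem follows on taking $\rho=\rho_V$.

Put $\rho_\emptyset=1$. As $q_v$ has total at most one, we can choose a probability vector $\rho_v\ge q_v$.

If $D$ is disconnected, let $\rho_D$ be the product of the $\rho_C$ over its components $C$. Then $\rho_D\in B(\G_D)$, and $\rho_D\ge q_D$ because $q_D$ factorizes in the same way. For a proper subset $E\in\cL$, the table $\rho_E\in B(\G_E)$ is the product of the $\rho_{E\cap C}$, and so it is a margin of $\rho_D$.

If $D$ is connected and $|D|\ge2$, take $\cM$ as in Step 1. For $M\in\cM$ define the residual
\[
r_M(x_M)=\rho_M(x_M)-\sum_{x_{D\setminus M}}q_D(x_D).
\]
By (\ref{feas}) the sum is at most $q_M(x_M)$, so $r_M\ge0$. For $M,M'\in\cM$ we have $M\cap M'\in\cL$, and hence $r_M$ and $r_{M'}$ have the same margin on $M\cap M'$. By (b), the $r_M$ are the margins of a non-negative table $r$ on $\I_D$: take their product divided by the product of the separator margins, with $0/0=0$ \citep{vor,lau}. Put $\rho_D=q_D+r$. This table dominates $q_D$ and has margin $\rho_M$ on every $M\in\cM$. It is therefore a probability table with all the required margins, and it belongs to $B(\G_D)$ by (a).

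\subsection*{Proof of Theorem~\ref{T:main}: sufficiency}
We first show (i)$\Rightarrow$(ii). Let $\gamma$ solve the program and take $\rho$ from Theorem~\ref{T:dom}. The parameter of $\rho$ is feasible, and $\ell(\rho)>L(\gamma)$ unless $\rho=q_V$, because all counts are positive. Thus $q_V$ has total one. The total of $q_D$ cannot decrease when a node is removed from $D$, and $q_\emptyset=1$. So all these totals are one, which forces equality in (\ref{feas}).

Next we show (i)$\Rightarrow$(iv), through (ii)$\Rightarrow$(iv). Under (ii), the parameter of every maximum likelihood estimate solves the program. If there were two estimates $\pi\ne\pi'$, the midpoint of their parameters would be a solution with $q_V=(\pi\pi')^{1/2}$. This table has total less than one, which contradicts (ii).

For (i)$\Rightarrow$(iii), let $\hat\pi$ be the unique estimate and $\pi\neq\hat\pi$ another positive member of $B(\G)$, with parameters $\hat\gamma$ and $\gamma$. For small $t>0$ the point $(1-t)\gamma+t\hat\gamma$ is feasible and has $q_V=\pi+O(t)$. Let $\rho^t$ be given by Theorem~\ref{T:dom}. Since $\rho^t-q_V$ is non-negative with total $O(t)$, we have $\rho^t=\pi+O(t)$. On the other hand,
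\[
\ell(\rho^t)\ge\ell(\pi)+t\{\ell(\hat\pi)-\ell(\pi)\},
\]
so $\pi$ is not stationary. The implication (iii)$\Rightarrow$(iv) is immediate.

Finally, duplication creates in $\bar\G$ two adjacent nodes with the same other neighbours. No house, hole, domino or sun has such a pair. Hence duplication preserves (i), and (i)$\Rightarrow$(v).

\section{Construction of multimodal likelihoods}\label{B}
We use two reductions. First, examples pass from an induced subgraph $\G_A$ to $\G$. Let the other variables be binary, repeat the counts over their levels, and multiply the supplementary counts by $2^{|V\setminus A|}$. If $\ell_A$ is the original log-likelihood, then
\begin{equation}\label{her}
\ell(\pi)\le2^{|V\setminus A|}\ell_A(\pi_A)+\mbox{constant},
\end{equation}
with equality when $X_{V\setminus A}$ is uniform and independent of $X_A$. This extension of a member of $B(\G_A)$ lies in $B(\G)$, so local and global maxima carry over.

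Secondly, zero counts may be used in the constructions. We write $\pi^0$ for the uniform table.

\begin{lemma}\label{L:sym}
Let a group of relabellings of the levels preserve a compact set of tables containing $\pi^0$, and preserve non-negative integer counts $n$ and $n_v$. Suppose that $\pi^0$ maximizes $\ell$ among the invariant members of the set, but not among all its members. Then, for large $K$, the counts $Kn+1$ and $Kn_v$ give at least two global maxima in the set.
\end{lemma}
\begin{proof}
The added term $\sum_x\log\pi(x)$ is largest at $\pi^0$, so $\pi^0$ is still best among the invariant tables. We apply the lemma only with a strictly positive table that is better than $\pi^0$, and we take this as part of the hypothesis. For large $K$ that table remains better. A global maximum is then not invariant, and one of its images is a second global maximum.
\end{proof}

For binary variables coded as $\pm1$, put $\chi_D=\prod_{v\in D}x_v$ and $m_D=E(\chi_D)$. These moments determine the table linearly, and it belongs to $B(\G)$ if and only if each $m_D$ is the product of the $m_C$ over the components $C$ of $D$. Given sets $D_1,\ldots,D_r$ and $J\subseteq\{1,\ldots,r\}$, we write $D_J$ for the symmetric difference of the $D_j$, $j\in J$.

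\begin{lemma}\label{L:circ}
Let $D_1,\ldots,D_r$ be disconnected sets such that the $2^r$ sets $D_J$ are distinct and $D_{\{1,\ldots,r\}}$ has exactly two components, $A$ and $B$. Suppose that
\begin{itemize}
\item[(a)] $A$ is not one of the sets $D_J$, and each $D_j$ has a component that is none of the sets $D_J$ or $A\sd D_J$;
\item[(b)] there are numbers $u_1,\ldots,u_r$ with sum zero such that $\sum_{j\in J}u_j=1/2$ whenever $A\sd D_J$ is disconnected.
\end{itemize}
Then some complete binary table of positive counts gives at least two global maxima in $B(\G)$.
\end{lemma}
\begin{proof}
Take the counts
\[
n=r-1-\sum_{j=1}^r\chi_{D_j}+\chi_{A\cup B}.
\]
If exactly $e$ of the $\chi_{D_j}$ are negative, then $n=2e-1+(-1)^e$. Thus $n\ge0$, with equality when $e\le1$.

The counts are preserved by the sign changes that fix every $\chi_{D_j}$. In an invariant table, $m_E=0$ unless $E$ is one of the $D_J$. By (a), an invariant member of $B(\G)$ therefore has $m_{D_j}=m_{A\cup B}=0$ for all $j$. Using $\log y\le y-1$, we obtain
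\[
\ell(\pi)-\ell(\pi^0)\le\sum_xn(x)\{2^p\pi(x)-1\}=2^p\Big(m_{A\cup B}-\sum_jm_{D_j}\Big)=0 .
\]

We now construct a better table. Let $\nu_0$ be uniform on the cells where no $\chi_{D_j}$ is negative, and $\nu_j$ uniform on those where only $\chi_{D_j}$ is negative. The signed table $U=\chi_A(\nu_0+\sum_ju_j\nu_j)$ vanishes wherever $n>0$. Its moment $U(\chi_E)$ equals $1-2\sum_{j\in J}u_j$ if $E=A\sd D_J$, and is zero for all other $E$. In particular it is zero for the empty set and for every disconnected set, and it is one for $A$ and for $B$.

Define $\pi^\eps$ by $m_C=\eps U(\chi_C)$ for connected $C$, and by factorization for disconnected sets. For small $\eps$ this is a positive member of $B(\G)$, and $\pi^\eps=\pi^0+\eps U+O(\eps^2)$. It has $m_{A\cup B}=\eps^2$ and, by (a), $m_{D_j}=0$. As $\pi^\eps-\pi^0=O(\eps^2)$ wherever $n>0$,
\[
\ell(\pi^\eps)-\ell(\pi^0)=\sum_xn(x)\{2^p\pi^\eps(x)-1\}+O(\eps^4)=2^p\eps^2+O(\eps^4).
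\]
Lemma~\ref{L:sym} completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{T:bin}}
By (\ref{her}) we may assume that $\bar\G$ is the forbidden graph itself. We check the conditions of Lemma~\ref{L:circ}, writing small sets without braces.

\emph{House.} Here $\G$ is the chain on $1,\ldots,5$. Take $D_1=235$ and $D_2=134$, so that $A=12$ and $B=45$. The sets $A\sd D_J$ are $12$, $135$, $234$ and $45$, and only $135$ is disconnected. Take $u=(1/2,-1/2)$, and the components $5$ and $1$ in (a).

\emph{Domino.} Let $\bar\G$ have edges $12,23,45,56,14,25,36$. Take $D_1=123$, $D_2=36$ and $D_3=456$, so that $A=15$ and $B=24$. The sets $A\sd D_J$ are
\[
15,\quad235,\quad1356,\quad146,\quad256,\quad2346,\quad134,\quad24 .
\]
Only $235$ and $256$ are disconnected, corresponding to $J=\{1\}$ and $J=\{1,2\}$. Take $u=(1/2,0,-1/2)$. Condition (a) holds with the components $2$, $3$ and $5$, since no $D_J$ or $A\sd D_J$ is a singleton.

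\emph{Hole.} Let $\bar\G$ be the cycle $1,\ldots,k$, with $k\ge5$. The disconnected sets of $\G$ consist of two or three cyclically consecutive nodes. Take
\[
D_1=\{2,3,4\},\quad D_2=\{4,5\},\ \ldots,\ D_{k-3}=\{k-1,k\},\quad D_{k-2}=\{k,1\},
\]
so that $A=\{2\}$ and $B=\{1,3\}$. Let $P=V\setminus\{2,3\}$. Each $D_J$ is an even subset of $P$, or an odd subset together with $2$ and $3$. Each $A\sd D_J$ is an even subset of $P$ together with $2$, or an odd subset together with $3$. Hence (a) holds with the component $\{3\}$ of $D_1$ and either component of the other sets. The only disconnected sets $A\sd D_J$ are $\{3,4\}$ and $\{k,1,2\}$, for $J=\{1\}$ and $J=\{k-2\}$. Take $u_1=u_{k-2}=1/2$, $u_2=-1$ and all other $u_j=0$.

\subsection*{Proof of Theorem~\ref{T:main}: necessity}
By Theorem~\ref{T:bin} and (\ref{her}), it remains to show that (iv) and (v) fail when $\bar\G$ is a sun. Write $S_j$ and $Y_j$ for the variables. As in Proposition~\ref{P:split}, the model says that the $S_j$ are mutually independent and that the conditional law of $(Y_j,Y_{j+1})$ given $S=s$ does not depend on $s_j$.

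\emph{A cycle inequality.} For $z\in\{\pm1\}^k$ let
\[
\phi(z)=k-2-\sum_{j<k}z_jz_{j+1}+z_kz_1 .
\]
This function is non-negative, and its zero set $Z$ consists of the $2k$ sequences with at most one change of sign. The functions $1$, $z_j$ and $z_jz_{j+1}$, with cyclic indices, span a space of dimension $2k+1$. Their restrictions span all functions on $Z$. Indeed, on $Z$ the functions $1-z_jz_{j+1}$ and $z_j-z_{j+1}$ are supported on the two sequences changing sign at $j<k$, while $1+z_kz_1$ and $z_k+z_1$ are supported on the two constant sequences. So only the multiples of $\phi$ in this space vanish on $Z$. By duality:
\begin{itemize}
\item[$(*)$] a signed measure that integrates $\phi$ to zero has the same margins, on all pairs $(z_j,z_{j+1})$, as some signed measure supported on $Z$.
\end{itemize}

\emph{The data.} Let $y_1=\alpha$, $y_2=\beta$, $s_1=\sigma$ and $s_2=(t,w_2)$, where $\alpha,\beta,\sigma,t\in\{\pm1\}$. For $j\ge3$ let $s_j=w_j$. All the $w_j$, and the $y_j$ with $j\ge3$, take values in $\mathbb Z_4$. Choose functions $h_\sigma:\mathbb Z_4\to\{\pm1\}$ with means $b_1=1/2$ and $b_{-1}=0$, and put
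\begin{gather*}
z_1=\alpha,\qquad z_2=\sigma t\beta,\qquad z_k=h_\sigma(y_k+w_{k-1}+w_k),\\
z_j=h_\sigma(y_j+w_{j-1})\quad(3\le j<k).
\end{gather*}
Take the counts $n=\phi(z)$, with a supplementary count $|\I|/4$ at $\alpha=-1$. For fixed $s$, the mean of $n$ over $y$ is $c_\sigma=k-2-(k-3)b_\sigma^2$. Let $c=(c_1+c_{-1})/2$.

The law of $\sigma$ can be changed, with the conditional law of the other variables held fixed, without leaving the model or changing the law of $Y_1$. It contributes a separate term to $\ell$. Thus it suffices to find two maxima among the members of the model in which $\sigma$ is uniform, and we apply Lemma~\ref{L:sym} to this set.

\emph{Invariant tables.} The data are preserved by changing the signs of both $t$ and $\beta$. They are also preserved by adding one to any $w_j$ and subtracting one from the variable $y_i$ to which it is added. In an invariant member of our set, all the $S_j$ are therefore uniform. We compute the expectation of each term of $\phi$ by averaging over the corresponding $S_j$. This gives $E(z_1z_2)=0$ and $E(z_2z_3)=E(b_\sigma\sigma t\beta)=0$. Further, $E(z_jz_{j+1})=E(b_\sigma z_j)=E(b_\sigma^2)$ for $3\le j<k$, and $E(z_kz_1)=E(b_\sigma\alpha)=E(\alpha)/4$. Hence
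\begin{equation}\label{Ephi}
E(\phi)=c+E(\alpha)/4 ,
\end{equation}
and $\log y\le y-1$ yields $\ell(\pi)-\ell(\pi^0)\le|\I|\{E(\phi)-c-E(\alpha)/4\}=0$.

\emph{Failure of (iv).} Let $u^0=t-\beta-(4c+1)t\alpha-c_{-1}\alpha\beta$. For fixed $s$, the mean of $u^0\phi$ over $y$ is
\[
t\{c_\sigma+\sigma b_\sigma-(4c+1)b_\sigma+\sigma c_{-1}\}=0 .
\]
Apply $(*)$ to the image under $z$ of the signed measure with density $u^0$, and spread the result uniformly over the values of $y$ that give each $z$. For fixed $s$, each $z_j$ depends only on $y_j$, and $u^0$ depends only on $z$. We therefore obtain a function $u(s,y)$ that vanishes wherever $n>0$ and has, for each $s$, the same $(y_j,y_{j+1})$-margins as $u^0$.

The function $u^0-t$ has mean zero for each $s$, and its $(y_j,y_{j+1})$-margin does not depend on $s_j$. Hence
\[
\pi^\eps=\pi^0(1+\eps t)\{1+\eps(u-t)\}
\]
is a positive member of the model for small $\eps$, with $\sigma$ uniform. It equals $(1-\eps^2)\pi^0$ wherever $n>0$, and it has $E(\alpha)=-(4c+1)\eps^2$. Consequently
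\[
\frac{\ell(\pi^\eps)-\ell(\pi^0)}{|\I|}=c\log(1-\eps^2)+\frac14\log\{1+(4c+1)\eps^2\}=\frac{\eps^2}4+O(\eps^4),
\]
and Lemma~\ref{L:sym} applies.

\emph{Failure of (v).} Duplicate $y_1$, so that $y_1=(\alpha_1,\alpha_2)\in\{\pm1\}^2$. The new model is the previous one with the extra constraint $\alpha_1\ci\alpha_2$. Use the counts $n=\phi(z)$ with $\alpha=\alpha_1\alpha_2$, and no supplementary counts. Changing the signs of both $\alpha_1$ and $\alpha_2$ is a further symmetry. An invariant table has $E(\alpha)=E(\alpha_1)E(\alpha_2)=0$, so by (\ref{Ephi}) it is no better than $\pi^0$.

The sequences in $Z$ with $z_1=1$ realize the values $(1,1)$, $(1,-1)$ and $(-1,-1)$ of $(z_2,z_k)$. For each $s$, some signed measure on these sequences therefore gives $z_2$ and $z_k$ the laws they have under uniform $y$. Spread it uniformly over $y$ as before, and multiply its density by $\alpha_1$. The resulting function $u$ vanishes wherever $n>0$, and it has the same $(y_j,y_{j+1})$-margins as $\alpha_1+\alpha_2$. Thus $\pi^\eps=\pi^0(1+\eps u+\eps^2\alpha_1\alpha_2)$ is a positive member of the model for small $\eps$, with $\sigma$ uniform. The mean of $\alpha\phi$ is $1/4$, so $\ell(\pi^\eps)-\ell(\pi^0)=|\I|\eps^2/4+O(\eps^4)$. Lemma~\ref{L:sym} completes the proof.

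\section{Proof of Theorem~\ref{T:hard}}\label{D}
For (i), use the coordinates $\log q_C(x_C)$ with $C$ connected. There are at most $|\I|^2$ of them, and at most $p|\I|^2$ constraints. Comparison with $\pi^0$ shows that all coordinates of a solution lie in $[-N\log|\I|,0]$. The feasible set contains all points within $1/(3p)$, in every coordinate, of the point given by $q_C=2^{-|C|}/|\I_C|$. The constraints and their gradients can be evaluated to any required precision in polynomial time. The ellipsoid method \citep{gls} therefore gives the value of the program within the stated time, and Theorem~\ref{T:main} applies.

For (ii), by (\ref{her}) we may take $\G$ to be the 5-chain. We reduce from the NP-hard problem of finding the size of a maximum cut in a simple graph $F$ \citep{gjs}. Let $F$ have nodes $1,\ldots,m$ and $e\ge1$ edges.

\emph{The data.} Let $X_1=(i,x_1)$ and $X_5=(j,x_5)$ with $i,j\in\{0,\ldots,m\}$, and let $x_1,\ldots,x_5\in\{\pm1\}$. Define $\alpha,\beta,\zeta$ by (\ref{abz}). Each pair $(i,j)$ indexes a slice of 32 cells. For an integer $M$ to be chosen, assign
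\begin{itemize}
\item count $13M$ to the eight cells with $\alpha=\beta=\zeta$ in each slice $(i,i)$, $i\ge1$;
\item count $1$ to the eight cells with $\alpha=-\beta=\zeta$ in each slice $(i,j)$, $i<j$, that is an edge of $F$;
\item count $3M$ to all cells in the slices $(i,0)$ and $(0,i)$, $i\ge1$.
\end{itemize}
For the moment all other counts are zero. Put $s_{ij}=1$ for slices of the first kind, $s_{ij}=-1$ for those of the second, and $s_{ij}=0$ otherwise.

\emph{The profile likelihood.} The model is defined by $X_1\ci X_{\{3,4,5\}}$, $X_{\{1,2\}}\ci X_{\{4,5\}}$ and $X_{\{1,2,3\}}\ci X_5$. These statements amount to $X_1\ci X_5$ together with constraints on the conditional law given $(X_1,X_5)$ alone. We may therefore replace the laws of $X_1$ and $X_5$ with the empirical ones, without leaving the model or decreasing $\ell$. Then $x_1$ and $x_5$ are uniform given $i$ and $j$. With $a_i=E(\alpha\mid i)$ and $b_j=E(\beta\mid j)$, the three independencies give
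\[
E(\alpha\beta\mid i,j)=a_ib_j,\qquad E(\alpha\zeta\mid i,j)=E(\beta\zeta\mid i,j)=0 .
\]
When $s_{ij}\neq0$, the eight observed cells thus have total conditional probability $(1+s_{ij}a_ib_j)/4$. Applying the concavity of the logarithm within each slice, we get $\ell\le c_0+8\Phi(a,b)$, where $c_0$ is an explicit constant and
\begin{align*}
\Phi(a,b)&=M\sum_{i=1}^mg(a_i,b_i)+\sum_{s_{ij}=-1}\log(1-a_ib_j),\\
g(a,b)&=13\log(1+ab)+6\log\{(1-a^2)(1-b^2)\}.
\end{align*}
The bound is attained whenever all $|a_i|$ and $|b_j|$ are at most $1/4$. To see this, set $a_0=b_0=0$ and
\begin{equation}\label{att}
\pi(x\mid i,j)=\{(1+a_i\alpha)(1+b_j\beta)-s_{ij}(a_i+s_{ij}b_j)\alpha\beta\zeta\}/32 .
\end{equation}
This is at least $1/512$. Since $\alpha\beta\zeta=x_2x_3x_4$, summing over $x_2$, $x_3$ or $x_4$ verifies the three independencies. When $s_{ij}\ne0$, it equals $(1+s_{ij}a_ib_j)/32$ on the observed cells. In the slices $(i,0)$ and $(0,i)$ it depends only on $\alpha$ or only on $\beta$, as equality requires.

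\emph{The reduction.} We have $(1-a^2)(1-b^2)=(1-ab)^2-(a-b)^2$, and $13\log(1+y)+12\log(1-y)$ is largest at $y=1/25$. Hence $g$ attains its maximum $g^*$ exactly at $a=b=\pm1/5$. Both maxima are non-degenerate, and $g\to-\infty$ at the boundary of $(-1,1)^2$. So $g\le g^*-\kappa d^2$, where $d$ is the distance to the nearer maximum and $\kappa>0$ is an absolute constant.

A choice of signs in $a_i=b_i=\pm1/5$ defines a cut of $F$. If its size is $h$, then
\begin{equation}\label{cut}
\Phi=mMg^*+e\log(24/25)+h\log(13/12).
\end{equation}
The second sum in $\Phi$ never exceeds $e\log2$. At a maximum of $\Phi$, each $(a_i,b_i)$ is therefore within $\{e/(\kappa M)\}^{1/2}$ of a maximum of $g$. Take $M$ to be a sufficiently large constant times $e^3$. Then $\max\Phi$ exceeds the largest value of (\ref{cut}) by at most $1/100$, whereas $\log(13/12)>0.08$.

Finally, replace $n$ with $Kn+1$. The added term $\sum_x\log\pi(x)$ is negative, and at the tables given by (\ref{att}) it is bounded below by minus a polynomial in $m$. For a polynomially large $K$, the new maximum log-likelihood, known to within $1$, thus determines the size of a maximum cut. This proves (ii).

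For (iii), add isolated nodes to $F$ so that $m=2^r-1$. Replace each end of the chain with a complete set of $r+1$ binary nodes, all adjacent to the neighbour of that end. The model is unchanged and the graph has $2r+5$ nodes, which proves hardness. To count local maxima, let $F$ have no edges and put $M=1$. Then $\Phi$ has $2^m$ isolated global maxima, each attained by a positive table. Surround them with disjoint closed balls. On the boundaries of these balls $\Phi$ is below its maximum by a fixed amount. For large $K$, the log-likelihood of $Kn+1$, restricted to the positive tables whose $(a,b)$ lies in a given ball, therefore attains its maximum with $(a,b)$ in the interior. This gives $2^m$ distinct local maxima.

\begin{thebibliography}{99}\small
\bibitem[Barahona and Mahjoub(1986)]{bm} Barahona, F. and A. R. Mahjoub (1986). On the cut polytope. \emph{Math. Programming} 36, 157--173.
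\bibitem[Bergsma and Rudas(2002)]{br} Bergsma, W. P. and T. Rudas (2002). Marginal models for categorical data. \emph{Ann. Statist.} 30, 140--159.
\bibitem[Boege et al.(2022)]{bps} Boege, T., S. Petrovi\'c and B. Sturmfels (2022). Marginal independence models. \emph{Proc. ISSAC 2022}. arXiv:2112.10287.
\bibitem[Brandst\"adt et al.(1997)]{bdn} Brandst\"adt, A., F. F. Dragan and F. Nicolai (1997). Homogeneously orderable graphs. \emph{Theoret. Comput. Sci.} 172, 209--232.
\bibitem[Cox and Wermuth(1993)]{cw} Cox, D. R. and N. Wermuth (1993). Linear dependencies represented by chain graphs. \emph{Statist. Sci.} 8, 204--218.
\bibitem[Drton and Richardson(2004)]{dr04} Drton, M. and T. S. Richardson (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. \emph{Biometrika} 91, 383--392.
\bibitem[Drton and Richardson(2008)]{dr08} Drton, M. and T. S. Richardson (2008). Binary models for marginal independence. \emph{J. R. Statist. Soc. B} 70, 287--309.
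\bibitem[Garey et al.(1976)]{gjs} Garey, M. R., D. S. Johnson and L. Stockmeyer (1976). Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1, 237--267.
\bibitem[Gr\"otschel et al.(1988)]{gls} Gr\"otschel, M., L. Lov\'asz and A. Schrijver (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\bibitem[Lauritzen(1996)]{lau} Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.
\bibitem[Lupparelli et al.(2009)]{lmb} Lupparelli, M., G. M. Marchetti and W. P. Bergsma (2009). Parameterizations and fitting of bi-directed graph models to categorical data. \emph{Scand. J. Statist.} 36, 559--576.
\bibitem[Mazumdar and Jefferson(1983)]{mj} Mazumdar, M. and T. R. Jefferson (1983). Maximum likelihood estimates for multinomial probabilities via geometric programming. \emph{Biometrika} 70, 257--261.
\bibitem[Richardson(2003)]{ric} Richardson, T. S. (2003). Markov properties for acyclic directed mixed graphs. \emph{Scand. J. Statist.} 30, 145--157.
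\bibitem[Roverato et al.(2013)]{rlr} Roverato, A., M. Lupparelli and L. La Rocca (2013). Log-mean linear models for binary data. \emph{Biometrika} 100, 485--494. Numbering as in arXiv:1109.6239.
\bibitem[Vorob'ev(1962)]{vor} Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. \emph{Theory Probab. Appl.} 7, 147--163.
\end{thebibliography}
\end{document}
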